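# The Optimal Dimension of Strongly Faithful Embeddings for Sparse Normalized $\mathcal{ELH}$ Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly faithful embedding satisfies exactly the axioms that its ontology entails. Lacerda, Ozaki and Guimarães showed that normalized $\mathcal{ELH}$ ontologies have convex embeddings with this property for axioms in normal form, in a dimension that grows polynomially with the ontology. We study what the dimension depends on, again for axioms in normal form.

Suppose that, in a satisfiable normalized ontology, every individual and every satisfiable concept in normal form falls under at most $t\ge2$ concept names. We prove that $2t$ dimensions then suffice, regardless of the number of concepts, roles, individuals and axioms, and that $2t-1$ do not always suffice. The regions are polytopes computable in polynomial time.

Behind this bound is an exact characterization. Fix the table of concept memberships of a finite, strongly faithful classical model. With closed convex regions, the largest dimension needed by an ontology with this table is the least dimension of a polytope that has the elements as vertices and the concept names as faces.

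Finally, for TBoxes without $\bot$ and convex regions that need not be closed, we show that strong faithfulness costs at most two dimensions more than refuting each non-consequence separately.

## 1 Introduction

Knowledge graph embeddings represent individuals as vectors, so that missing facts can be predicted from their positions. Ontology embeddings also represent the schema. Concepts and roles become regions, and an inclusion holds when one region lies inside another.

Such an embedding may miss a consequence of the ontology, or it may satisfy an axiom that does not follow. A *strongly faithful* model makes neither error [15]. Lacerda, Ozaki and Guimarães [11] proved that normalized $\mathcal{ELH}$ ontologies have convex models that are strongly faithful for axioms in normal form. Their construction has dimension $|N_I|+|N_C|+|N_R|\cdot|\Delta|$, where $\Delta$ contains an element for each pair of concept names. For $10^5$ concept names and $50$ roles this exceeds $10^{11}$. Embeddings in use typically have a few hundred dimensions.

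This leaves open whether strong faithfulness is compatible with low dimension. Some ontologies need a dimension that grows with their signature [7], so an assumption is necessary. A natural one is *sparsity*: the ontology may have very many classes, but each object belongs to few of them. We show that sparsity suffices, and we determine the dimension it requires.

**Contribution.** Throughout, ontologies are normalized and faithfulness concerns axioms in normal form.

- We define the *face dimension* of a table of concept memberships. It is exactly the worst-case dimension of strongly faithful models with closed convex regions, among ontologies having a finite strongly faithful classical model with that table. The lower bound comes from a rigidity theorem: role axioms can force the instances of every concept name to span a face, in any dimension (Section 4).
- For satisfiable $t$-sparse ontologies with $t\ge2$, the optimal dimension is exactly $2t$. If the ontology in the example above is $100$-sparse, then $200$ dimensions suffice. For an arbitrary table, the worst case over its subtables is linear in its degeneracy (Section 5).
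- For TBoxes without $\bot$, convex countermodels can be merged using two extra dimensions. If the canonical model has width at most $w$, a measure of its branching, then $\max(w,2)$ dimensions suffice, which is optimal. These regions need not be closed, but the width bound holds with polytopes for acyclic terminologies (Section 6).

## 2 Ontology Embeddings and Their Dimension

Embedding methods for the $\mathcal{EL}$ family commonly represent concepts by balls [10] or boxes [8, 19]. Bourgaux et al. [4] compare their formal properties. Mashkova and Hoehndorf [14] report failures of faithfulness in trained models.

Existing guarantees use dimensions that grow with the input. Gutiérrez-Basulto and Schockaert [7] turn a finite model of quasi-chained rules into a convex model whose dimension is linear in the number of objects. They also use Helly's theorem for a lower bound, and Leemhuis and Kutz [12] use the Helly property to limit what boxes can express. BoxLitE [13] uses $|N_C|+3|N_R|$ dimensions for DL-Lite$^{\mathcal H}$ TBoxes, and more when an ABox is present. The closest work is [11], whose convex hull construction we reuse with different vectors.

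Without roles, related bounds are known in discrete geometry. Wegner [18] represented every $k$-dimensional simplicial complex by convex sets in $\mathbb R^{2k+1}$, and Tancer [16] proved this optimal. Jeffs [9] extended the upper bound to intersection-complete codes.

We borrow several techniques. The squared polynomials in Section 5 come from cyclic polytopes [6]. The counting argument there follows the study of sign rank [1], and the binary vectors are Bloom filters [3]. Section 6 uses a part of the space that belongs to every concept, an idea used for planar convex codes in [5]. Our contribution is to control roles and existential restrictions in these dimensions, and to show that role axioms can make faces necessary.

## 3 Basic Notions

### 3.1 The Description Logic $\mathcal{ELH}$

We fix finite sets $N_C$, $N_R$ and $N_I$ of concept, role and individual names for each ontology. All axioms range over this signature.

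A concept is in *normal form* if it is $A$, $A\sqcap B$ or $\exists r.X$, with $A,B\in N_C$, $r\in N_R$ and $X\in N_C\cup\{\top\}$. The *axioms in normal form* are:

- concept inclusions (CIs) $C\sqsubseteq D$ and $C\sqsubseteq\bot$, with $C,D$ in normal form;
- role inclusions (RIs) $r\sqsubseteq s$;
- instance queries (IQs) $C(a)$ and $r(a,b)$, with $C$ in normal form.

These include the forms used in [11], as well as domain and disjointness axioms. A *normalized TBox* is a finite set of such CIs and RIs. A *normalized ontology* $\mathcal O$ also has an ABox of *assertions* $A(a)$ and $r(a,b)$. Interpretations and entailment are standard. A concept is *satisfiable* if it is non-empty in some model of $\mathcal O$.

### 3.2 Geometric models

We write $\oplus$ for concatenation. The other pairings allowed in [11] differ from $\oplus$ by a linear bijection, which does not affect our results.

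**Definition 1.** A *geometric interpretation* $\eta$ in $\mathbb R^m$ assigns regions $\eta(A)\subseteq\mathbb R^m$ and $\eta(r)\subseteq\mathbb R^{2m}$ to concept and role names, and vectors $\eta(a)\in\mathbb R^m$ to individuals. It is read as an interpretation with domain $\mathbb R^m$. In particular,
$$\eta(\exists r.X)=\{x\mid x\oplus y\in\eta(r)\text{ for some }y\in\eta(X)\}.$$
It is *convex* if the regions of all concept and role names are convex.

**Definition 2.** A classical or geometric interpretation is a *strongly faithful model* of $\mathcal O$ if it satisfies exactly those axioms in normal form that $\mathcal O$ entails. It is a *strongly TBox faithful model* of a TBox if this holds for CIs and RIs.

A *polytope* is the convex hull of a finite, possibly empty, set. A *face* of a convex set $K$ is a convex subset $F$ with the following property: if a convex combination of points of $K$ with positive weights lies in $F$, then all these points lie in $F$.

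We use a variant of the usual canonical model [2, 11]. For a satisfiable normalized $\mathcal O$, the interpretation $\mathcal I_{\mathcal O}$ has three kinds of elements:

- the individuals $a$;
- an element $c_C$ for $C=\top$ and for each satisfiable $C$ in normal form;
- an element $c_{r,X}$ for each satisfiable $\exists r.X$.

In these three cases, $d\Vdash D$ means $\mathcal O\models D(a)$, $\mathcal O\models C\sqsubseteq D$ and $\mathcal O\models X\sqsubseteq D$, respectively. An element $d$ *requests* $\exists r.X$ if $d=c_{\exists r.X}$, or if $d\Vdash C$ for some $C\sqsubseteq\exists r.X$ in $\mathcal O$. Individuals denote themselves, and
$$A^{\mathcal I_{\mathcal O}}=\{d\mid d\Vdash A\},$$
$$s^{\mathcal I_{\mathcal O}}=\{(a,b)\mid\mathcal O\models s(a,b)\}\cup\{(d,c_{r,X})\mid d\text{ requests }\exists r.X,\ \mathcal O\models r\sqsubseteq s\}.$$

**Lemma 3.** *$\mathcal I_{\mathcal O}$ is a finite strongly faithful model of $\mathcal O$, computable in polynomial time.*

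## 4 Strong Faithfulness and Face Dimension

We first isolate the part of a classical model that governs the dimension. It does not involve the roles.

**Definition 4.** A *table* $H$ consists of a finite non-empty set $\Delta$ and a subset $A^H\subseteq\Delta$ for each concept name $A$. The table of a finite interpretation is given by its domain and its concept names. A *face realization* of $H$ in $\mathbb R^m$ is a family of vectors $(v_d)_{d\in\Delta}$ such that:

- **(R1)** no $v_d$ lies in $\operatorname{conv}\{v_e\mid e\ne d\}$;
- **(R2)** for each $A$ there is an affine function $\varphi_A$ with $\varphi_A(v_d)=0$ for $d\in A^H$ and $\varphi_A(v_d)>0$ for $d\notin A^H$.

The *face dimension* $\operatorname{fdim}(H)$ is the least such $m$.

Thus the elements are the vertices of a polytope, and each concept name is the vertex set of a face. A simplex always works, so $\operatorname{fdim}(H)\le|\Delta|-1$.

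**Example 5.** The binary vectors of [11] satisfy (R2) with $\varphi_A(v)=1-v[A]$. One coordinate per name can be far more than is needed. If $n\ge2$ disjoint names have two elements each, alternate edges of a convex $2n$-gon realize them in the plane.

Given a finite interpretation $\mathcal I$ and a face realization of its table, set $\eta_{\mathcal I}(a)=v_{a^{\mathcal I}}$ and
$$\eta_{\mathcal I}(A)=\operatorname{conv}\{v_d\mid d\in A^{\mathcal I}\},\qquad
\eta_{\mathcal I}(r)=\operatorname{conv}\{v_d\oplus v_e\mid(d,e)\in r^{\mathcal I}\}.$$

**Theorem 6.** *$\mathcal I$ and $\eta_{\mathcal I}$ satisfy the same axioms in normal form.*

Faces are very special convex sets, so one might expect general convex regions to save dimensions. We now show that role axioms can prevent any saving.

**Definition 7.** For a table $H$, let $\mathcal J_H$ be the interpretation with table $H$ in which every element is an individual, and whose roles are
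$$s^{\mathcal J_H}=\{(a,b)\mid a\neq b\},\qquad r_{AB}^{\mathcal J_H}=\{(a,b)\mid a\in B^H\Leftrightarrow b\in A^H\}\quad(A,B\in N_C).$$
The ontology $\mathcal O_H$ consists of all assertions true in $\mathcal J_H$, all CIs $A_1\sqcap A_2\sqsubseteq B$ true in $\mathcal J_H$, and all CIs $\exists r_{AB}.A\sqsubseteq B$.

We say that $H$ has a *proper conjunction* if there are names $P,Q,R$ with $P^H\cap Q^H\subseteq R^H\ne\emptyset$, while $P^H\not\subseteq R^H$ and $Q^H\not\subseteq R^H$.

Note that $\mathcal J_H\models\mathcal O_H$.

**Theorem 8 (Rigidity).** *Let $\eta$ be a convex model of $\mathcal O_H$, of any dimension, that satisfies no assertion false in $\mathcal J_H$. Suppose that the regions of concept names are closed, or that $H$ has a proper conjunction. Then the vectors $v_a=\eta(a)$ form a face realization of $H$.*

*Proof.* If $v_a$ were a convex combination of the other vectors, convexity of $\eta(s)$ would give $\eta\models s(a,a)$. This proves (R1).

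Call a name $A$ *non-trivial* if $\emptyset\ne A^H\ne\Delta$. Other names satisfy (R2) with a constant function, so we may assume that some name is non-trivial. For such a name and $\lambda\in[0,1]$, put
$$K_A^+=\operatorname{conv}\{v_a\mid a\in A^H\},\qquad K_A^-=\operatorname{conv}\{v_a\mid a\notin A^H\},$$
$$M_A(\lambda)=\lambda K_A^++(1-\lambda)K_A^-.$$
Let $\Lambda$ be the set of all $\lambda$ such that $M_A(\lambda)\subseteq\eta(A)$ for every non-trivial $A$.

**Claim 1.** *If $M_A(\lambda)$ meets $\eta(A)$ for one non-trivial $A$, then $\lambda\in\Lambda$.*

Take $y\in M_A(\lambda)\cap\eta(A)$, and let $B$ be non-trivial. The convex hull of a product is the product of the convex hulls. Hence the role assertions put both $K_B^+\times K_A^+$ and $K_B^-\times K_A^-$ inside $\eta(r_{AB})$. By convexity, $x\oplus y\in\eta(r_{AB})$ for every $x\in M_B(\lambda)$. The CI $\exists r_{AB}.A\sqsubseteq B$ gives $x\in\eta(B)$, as claimed.

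We have $1\in\Lambda$. We also have $0\notin\Lambda$, since no false concept assertion holds. By Claim 1,
$$K_A^-\cap\eta(A)=\emptyset\quad\text{for every non-trivial }A.\tag{1}$$

**Claim 2.** $\inf\Lambda>0$.

For fixed $x^+\in K_A^+$ and $x^-\in K_A^-$, the values $\lambda\in[0,1]$ with $\lambda x^++(1-\lambda)x^-\in\eta(A)$ form an interval containing $1$. The set $\Lambda$ is the intersection of these intervals. If the regions are closed, then $\Lambda$ is closed, and the claim follows from $0\notin\Lambda$.

Otherwise, take a proper conjunction with $p\in P^H\setminus R^H$ and $q\in Q^H\setminus R^H$. Then $q\notin P^H$ and $p\notin Q^H$, and all three names are non-trivial. If $1/2\in\Lambda$, the midpoint of $v_p$ and $v_q$ lies in $\eta(P)\cap\eta(Q)\subseteq\eta(R)$. It also lies in $K_R^-$, contradicting (1). So $\inf\Lambda\ge1/2$.

**Claim 3.** *For non-trivial $A$, the affine hull of $K_A^+$ is disjoint from $K_A^-$.*

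Suppose that $y$ belongs to both. Choose $c$ in the relative interior of $K_A^+$. For some $\delta>0$, the point $c'=c+\delta(c-y)$ is still in $K_A^+$. For every $\lambda\in\Lambda$,
$$\lambda c+(1-\lambda)y=\frac{\lambda}{1+\delta}\,c'+\Big(1-\frac{\lambda}{1+\delta}\Big)y.$$
The left side lies in $\eta(A)$ and the right side lies in $M_A(\lambda/(1+\delta))$. Claim 1 gives $\lambda/(1+\delta)\in\Lambda$. Iterating from $\lambda=1$ contradicts Claim 2.

By Claim 3, an affine function strictly separates the affine hull of $K_A^+$ from the compact convex set $K_A^-$. It is bounded on one side on that affine hull, and therefore constant there. Subtracting this constant and choosing the sign gives $\varphi_A$. ∎

Say that an ontology *admits* $H$ if it has a strongly faithful classical model with table $H$. By Lemma 3, every satisfiable normalized ontology admits a table of polynomial size.

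**Corollary 9.** *For every table $H$, $\operatorname{fdim}(H)$ is the least $m$ such that every normalized ontology admitting $H$ has a strongly faithful model in $\mathbb R^m$ with closed convex regions. If $H$ has a proper conjunction, the same holds for arbitrary convex regions.*

**Example 10.** Let $\Delta=\{0,\dots,n\}$ and $A_i^H=\{0,\dots,i-1\}$ for $1\le i\le n$. Without roles, nested intervals on a line represent this hierarchy. In a face realization, however, the values of $1,\varphi_{A_1},\dots,\varphi_{A_n}$ at $v_0,\dots,v_n$ form an invertible triangular matrix. So $\operatorname{fdim}(H)=n$, and $\mathcal O_H$ needs at least $n$ dimensions with closed regions.

## 5 Strong Faithfulness on Sparse Ontologies

We next bound the face dimension by quantities that a reasoner can compute.

**Definition 11.** An ontology $\mathcal O$ is *$t$-sparse* if:

- for each individual $a$, at most $t$ names $A$ satisfy $\mathcal O\models A(a)$; and
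- for each satisfiable $C$ in normal form, at most $t$ names $A$ satisfy $\mathcal O\models C\sqsubseteq A$.

Sparsity does not limit the number of instances of a concept or of role successors of an individual. Cyclic axioms are allowed.

The idea of the construction is to number the concept names and to represent an element by a polynomial that vanishes at the names it belongs to.

**Lemma 12.** *If every element of $H$ belongs to at most $t\ge2$ names, then $H$ has a face realization in $\mathbb Z^{2t}$, computable in time polynomial in $t$ and the size of $H$.*

We can now state the main result.

**Theorem 13.** *Let $t\ge2$.*

1. *Every satisfiable, $t$-sparse, normalized ontology has a strongly faithful model in $\mathbb R^{2t}$ whose regions are polytopes. Their vertices are integer vectors, computable in time polynomial in $t$ and the size of the ontology.*
2. *Some such ontology, with one role and an empty TBox, has no strongly faithful convex model of dimension less than $2t$.*

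A logarithmic factor in the dimension allows binary vectors, as in [11].

**Proposition 14.** *Every satisfiable, $t$-sparse, normalized ontology with $t\ge1$ and $\sigma\ge2$ names in its signature has a strongly faithful model of dimension $O(t\log\sigma)$ whose regions are convex hulls of binary vectors.*

A few elements with many concept names need not increase the dimension much. View a table as a bipartite graph between elements and names. Its *degeneracy* is the largest minimum degree of a subgraph. Equivalently, it is the least $k$ for which the vertices can be ordered so that each has at most $k$ earlier neighbours. A *subtable* results from deleting memberships, as happens when data are incomplete.

**Theorem 15.** *Let $H$ have degeneracy $k\ge1$.*

1. *Every normalized ontology admitting a subtable of $H$ has a strongly faithful model in $\mathbb R^{4k+1}$ whose regions are polytopes.*
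2. *For some such ontology, every strongly faithful convex model has dimension greater than $k/16-1$.*

Consequently, for a class of tables closed under subtables, one dimension suffices for all ontologies admitting them if and only if the class has bounded degeneracy.

## 6 Strong TBox Faithfulness without Disjointness

In this section TBoxes do not contain $\bot$. A point may then belong to every concept. We use such points to fill the space between separately constructed pieces. The argument also covers *chain inclusions* $r\circ s\sqsubseteq u$, read as inclusions of relations.

**Lemma 16.** *Let $F_1,\dots,F_n$ be disjoint faces of a convex set $K$. Put $F=\bigcup_iF_i$, and suppose that $U=K\setminus F$ is non-empty. Let $\theta$ be a geometric interpretation with $\theta(A)\subseteq F$ and $\theta(r)\subseteq F\times F$, such that all sets $\theta(A)\cap F_i$ and $\theta(r)\cap(F_i\times F)$ are convex. Define*
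$$\eta(A)=\theta(A)\cup U,\qquad\eta(r)=\theta(r)\cup(U\times K).$$
*Then $\eta$ is convex. It satisfies the same $\bot$-free CIs in normal form, RIs and chain inclusions as $\theta$. It satisfies no CI $C\sqsubseteq\bot$ in normal form.*

Strong faithfulness asks for one model that refutes all non-consequences together. The lemma shows that this is barely harder than refuting them one at a time.

**Theorem 17.** *Let $\mathcal T$ be a normalized TBox without $\bot$, possibly extended by chain inclusions. Suppose that each non-entailed CI or RI in normal form fails in some convex model of $\mathcal T$ in $\mathbb R^m$. Then $\mathcal T$ has a strongly TBox faithful convex model in $\mathbb R^{m+2}$, which also satisfies its chain inclusions.*

A strongly TBox faithful model in $\mathbb R^m$ itself meets the hypothesis. So the two least dimensions differ by at most two, for each individual TBox.

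**Corollary 18.** *Let $\mathcal T$ be a normalized TBox without $\bot$, possibly extended by chain inclusions. If each non-entailed CI or RI in normal form fails in a classical model of $\mathcal T$ with at most $\mu$ elements, then the conclusion of Theorem 17 holds in $\mathbb R^{\mu+1}$.*

Without chain inclusions, even a single countermodel can be split into pieces.

**Definition 19.** A *role class* is a connected component of the graph on $N_R$ formed by the RIs of $\mathcal T$. Fix a finite interpretation $\mathcal I$. For a set $S$ of elements and a role class $\rho$, let $S\rho$ be the set of successors of elements of $S$ under roles in $\rho$. A *layer* is a non-empty set $\{d\}\rho_1\cdots\rho_j$ with $j\ge0$. The *width* of $\mathcal I$ is the largest size of a layer.

An *acyclic terminology* consists of RIs and, for each name $A$, either one definition $A\equiv C$ or any number of inclusions $A\sqsubseteq C$. Each $C$ is in normal form and uses only concept names that precede $A$ in a fixed order.

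**Theorem 20.** *Let $\mathcal T$ be a normalized TBox without $\bot$, and let $\mathcal I$ be a finite strongly TBox faithful model of it. Suppose that $m\ge2$ and that the table of $\mathcal I$, restricted to any layer, has face dimension less than $m$. Then $\mathcal T$ has a strongly TBox faithful convex model in $\mathbb R^m$. If $\mathcal T$ is an acyclic terminology, the regions can be polytopes.*

**Corollary 21.** *For a normalized TBox $\mathcal T$ without $\bot$, the conclusions of Theorem 20 hold:*

1. *with $m=2t+1$, if each concept name is subsumed by at most $t\ge2$ concept names;*
2. *with $m=\max(w,2)$, if $\mathcal I_{\mathcal T}$ has width at most $w$.*

*For every $w\ge1$, the second bound is optimal, even for acyclic terminologies with one role.*

The first bound needs no assumption about the subsumers of conjunctions. The second shows that the plane suffices for width one, complementing the impossibility result for the line in [11].

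## 7 Conclusion and discussion

For normalized ontologies and axioms in normal form, strong faithfulness does not require a dimension that grows with the ontology, provided the ontology is sparse. The optimal bound under $t$-sparsity is $2t$ for $t\ge2$. With closed regions, the face dimension is the best bound that can be derived from a membership table alone.

These results concern dimension, and the number of parameters still grows. The polytopes in Theorem 13 have a vertex for each relevant element or edge of the canonical model. The lower bounds are worst-case statements, so a particular ontology may need fewer dimensions. We have not measured sparsity or width on existing ontologies. We also leave open whether Theorem 20 holds with closed regions for general TBoxes, and how to treat chain inclusions together with $\bot$.

## A Appendix

### A.1 Omitted proofs for Section 3

**Proof of Lemma 3.** Write $\mathcal I=\mathcal I_{\mathcal O}$. No element has $d\Vdash\bot$. Every requested restriction is therefore satisfiable, and its target exists. There are polynomially many elements, and the required entailments are decidable in polynomial time [2].

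For $C$ in normal form,
$$d\in C^{\mathcal I}\quad\text{implies}\quad d\Vdash C.\tag{2}$$
This is immediate for names and conjunctions. Let $C=\exists s.Y$. A witnessing edge $(a,b)$ gives $\mathcal O\models s(a,b)$ and $\mathcal O\models Y(b)$. A witnessing edge $(d,c_{r,X})$ gives $d\Vdash\exists r.X$, $\mathcal O\models r\sqsubseteq s$ and $\mathcal O\models X\sqsubseteq Y$. Both cases yield (2).

The assertions and RIs of $\mathcal O$ hold by construction. If $C\sqsubseteq D$ is in $\mathcal O$ and $d\in C^{\mathcal I}$, then $d\Vdash C$ and $d\Vdash D$, so $D\ne\bot$. If $D$ is a name or a conjunction, then $d\in D^{\mathcal I}$ by definition. Otherwise $d$ requests $D$ and has a suitable successor. Thus $\mathcal I\models\mathcal O$, and all entailed axioms hold.

If $C\sqsubseteq D$ is not entailed, then $C$ is satisfiable and $c_C\in C^{\mathcal I}$, while $c_C\notin D^{\mathcal I}$ by (2) or because $D=\bot$. Non-entailed IQs fail by (2) and the definition of the roles. If $r\sqsubseteq s$ is not entailed, then $\exists r.\top$ is satisfiable, and $(c_{\exists r.\top},c_{r,\top})\in r^{\mathcal I}\setminus s^{\mathcal I}$. ∎

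### A.2 Omitted proofs for Section 4

**Proof of Theorem 6.** Write $\eta=\eta_{\mathcal I}$ and $[S]=\operatorname{conv}\{v_d\mid d\in S\}$. Let $x=\sum_i\lambda_iv_{d_i}$ be a convex combination with positive weights. We use two facts.

- **(a)** If $x=v_d$, then every $d_i$ equals $d$. This follows from (R1).
- **(b)** If $x\in\eta(A)$, then every $d_i$ is in $A^{\mathcal I}$. Indeed, $0=\varphi_A(x)=\sum_i\lambda_i\varphi_A(v_{d_i})$, and all terms are non-negative.

We claim that $\eta(C)=[C^{\mathcal I}]$ for every $C$ in normal form. The set $\eta(C)$ is convex and contains $v_d$ for each $d\in C^{\mathcal I}$, which gives one inclusion. For the other, names are immediate.

If $x\in\eta(A\sqcap B)$, write $x$ as a combination of vectors of elements of $A^{\mathcal I}$. By (b), these elements are also in $B^{\mathcal I}$.

If $x\in\eta(\exists r.X)$, there is $y\in\eta(X)$ with
$$x\oplus y=\sum_i\lambda_i(v_{d_i}\oplus v_{e_i}),\qquad(d_i,e_i)\in r^{\mathcal I}.$$
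Each $e_i$ is in $X^{\mathcal I}$, by (b) or because $X=\top$. Hence each $d_i$ is in $(\exists r.X)^{\mathcal I}$. This proves the claim.

By (a), $v_d\in[S]$ holds exactly when $d\in S$, and $v_d\oplus v_e\in\eta(r)$ holds exactly when $(d,e)\in r^{\mathcal I}$. Together with the claim and the monotonicity of convex hulls, this gives the equivalence for CIs, RIs and IQs. ∎

**Proof of Corollary 9.** Theorem 6 gives the upper bound, with polytopes.

For the lower bound, let $\mathcal O_H^*$ consist of all assertions, RIs and CIs in normal form that are true in $\mathcal J_H$. Every element is named, so every true IQ follows from the assertions. Hence $\mathcal J_H$ is a strongly faithful model of $\mathcal O_H^*$, and $\mathcal O_H^*$ admits $H$. Any strongly faithful model of $\mathcal O_H^*$ satisfies $\mathcal O_H$ and no assertion false in $\mathcal J_H$. Theorem 8 therefore applies. ∎

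### A.3 Omitted proofs for Section 5

**Proof of Lemma 12.** Number the names $1,\dots,n$ and the elements $1,\dots,N$. For each element $d$, pad its set of names with numbers from $\{n+1,\dots,n+t\}$ to obtain a set $\tau_d$ of size exactly $t$. Put $M=N(n+t)+N^2+1$ and
$$\pi_d(z)=\prod_{j\in\tau_d}(z-j),\qquad p_d(z)=\pi_d(z)\big(M\pi_d(z)+dz+d^2\big).$$
Since $t\ge2$, the leading term of $p_d$ is $Mz^{2t}$. Let $v_d\in\mathbb Z^{2t}$ list its other coefficients. They are computable in polynomial time.

For $1\le j\le n+t$, the affine function $\varphi_j(v)=Mj^{2t}+\sum_{i=0}^{2t-1}v[i]j^i$ satisfies $\varphi_j(v_d)=p_d(j)$. This value is zero if $j\in\tau_d$. Otherwise $|\pi_d(j)|\ge1$, and
$$p_d(j)\ge|\pi_d(j)|\,(M-dj-d^2)>0.$$
This proves (R2).

Suppose that $v_d=\sum_e\lambda_ev_e$ is a convex combination, with positive weights, over elements $e\ne d$. Applying $\varphi_j$ for each $j\in\tau_d$ gives $\tau_d\subseteq\tau_e$. The sizes agree, so $\pi_e=\pi_d$. Dividing $p_d=\sum_e\lambda_ep_e$ by $\pi_d$ yields $\sum_e\lambda_ee=d$ and $\sum_e\lambda_ee^2=d^2$. Then $\sum_e\lambda_e(e-d)^2=0$, a contradiction. This proves (R1). ∎

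**Proof of Theorem 13.** (1) No name subsumes $\top$, since an isolated element without concept names can be added to any model. Together with sparsity, this shows that every element of $\mathcal I_{\mathcal O}$ belongs to at most $t$ names. Apply Lemma 3, Lemma 12 and Theorem 6.

(2) Take names $A_1,\dots,A_{2t+1}$ and individuals $a_1,\dots,a_{2t+1}$. Add an individual $b_\tau$ for each $\tau\subseteq\{1,\dots,2t+1\}$ with $|\tau|\le t$. Assert $A_i(b_\tau)$ if $i\in\tau$, and $r(a_i,b_\tau)$ if $i\notin\tau$. This ontology is satisfiable and $t$-sparse, and it entails no IQ $(\exists r.A_i)(a_i)$.

Let $\eta$ be a strongly faithful convex model in $\mathbb R^m$. Every point of $\operatorname{conv}\{\eta(b_\tau)\mid i\notin\tau\}$ is an $r$-successor of $\eta(a_i)$. This polytope therefore misses $\eta(A_i)$, which contains $\operatorname{conv}\{\eta(b_\tau)\mid i\in\tau\}$. So some affine function $\psi_i$ is positive at $\eta(b_\tau)$ when $i\in\tau$ and negative when $i\notin\tau$.

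If $m<2t$, there is a non-trivial dependence $\sum_ic_i\psi_i=0$. After changing all signs if necessary, $\tau=\{i\mid c_i>0\}$ has at most $t$ members. At $\eta(b_\tau)$, every term with $c_i\ne0$ is positive, a contradiction. ∎

**Proof of Proposition 14.** Let the table of $\mathcal I_{\mathcal O}$ have $N=O(\sigma^2)$ elements, and put $m=\lceil3(t+1)\ln(2\sigma N)\rceil$. For each name $A$, choose $Z_A\subseteq\{1,\dots,m\}$ by including each index independently with probability $1/(t+1)$. Let $v_d$ be the indicator vector of the union of the sets $Z_B$ over the names $B$ of $d$. Put $\varphi_A(v)=\sum_{i\in Z_A}(1-v[i])$.

This function vanishes on members of $A$. If $d$ is not a member, each index independently contributes $1$ with probability at least
$$\frac1{t+1}\Big(1-\frac1{t+1}\Big)^t\ge\frac1{3(t+1)}.$$
So $\varphi_A(v_d)=0$ has probability at most $1/(2\sigma N)$, and some choice satisfies (R2). Append $\lceil\log_2N\rceil$ bits to make the vectors distinct. Distinct vertices of a cube satisfy (R1), so Theorem 6 applies. ∎

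**Proof of Theorem 15.** (1) A subtable has degeneracy at most $k$. Order its elements and names together so that each has at most $k$ earlier neighbours, and identify each with its position.

In this order, we choose polynomials $g_u$ of degree at most $2k$. For each earlier $u'$ on the other side of the graph, we require $g_u(u')+g_{u'}(u)$ to be zero if $u$ and $u'$ are adjacent, and positive otherwise. To achieve this, interpolate the required values at the earlier neighbours of $u$. Then add a sufficiently large multiple of $\prod_{u'}(z-u')^2$, where the product is over these neighbours.

Let $v_d$ consist of the $2k+1$ coefficients of $g_d$, followed by $d,d^2,\dots,d^{2k}$. For fixed $A$, the quantity $g_d(A)+g_A(d)$ is an affine function of $v_d$, so (R2) holds. The coordinates $(d,d^2)$ give (R1). Apply Theorem 6.

(2) We use Warren's theorem [17]: if $E\ge\nu$, then $E$ real polynomials of degree at most $2$ in $\nu$ variables take at most $(8\mathrm eE/\nu)^\nu$ sign patterns without zeros.

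Choose a subgraph of minimum degree $k$, with $V$ vertices and $E\ge kV/2$ edges. Each of the $2^E$ subsets of its edges defines a subtable $H'$. Suppose that every $\mathcal O_{H'}^*$, as defined in the proof of Corollary 9, has a strongly faithful convex model of dimension at most $m$, where $m+1\le k/16$.

Equation (1) was proved without closedness or a proper conjunction. Hence in each such model there is, for every name $A$, an affine function $\psi_A$ that is positive on the vectors of its members and negative on the vectors of the other individuals. Empty and full names use constants. After padding to dimension $m$, the $E$ quantities $\psi_A(v_d)$ are polynomials of degree at most $2$ in at most $\nu=(m+1)V\le E/8$ variables. They take all $2^E$ sign patterns.

Warren's bound increases with $\nu$ in this range, so it is at most $(64\mathrm e)^{E/8}<2^E$. This is a contradiction. ∎

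### A.4 Omitted proofs for Section 6

**Proof of Lemma 16.** Suppose that $x,x'\in K$ do not lie in a common $F_i$. By the face property, every combination of them with two positive weights lies in $U$.

Two points of $\eta(A)$ therefore either lie in one convex set $\theta(A)\cap F_i$, or have all such combinations in $U$. So $\eta(A)$ is convex. The same distinction, applied to first components, proves that $\eta(r)$ is convex.

A point of $U$ belongs to every name and is its own successor under every role. A point of $F$ has exactly its $\theta$-successors, and these lie in $F$. Points outside $K$ have no names or successors. Thus $\eta(C)$ is the disjoint union of $\theta(C)$ and $U$ for every $C$ in normal form. The statements about CIs follow.

An RI or a chain inclusion cannot be violated starting from a point of $U$. Starting from $F$, the relations of $\eta$ and $\theta$ coincide and stay within $F$. ∎

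**Proof of Theorem 17.** Choose countermodels $\eta_1,\dots,\eta_n$ for the finitely many non-entailed axioms. Choose distinct points $\gamma_i$ on the unit circle. Let $K$ be the product of $\mathbb R^m$ and the closed unit disc, with faces $F_i=\mathbb R^m\times\{\gamma_i\}$.

Let $\theta$ be the disjoint union of the $\eta_i$, with $\eta_i$ placed on $F_i$. It satisfies $\mathcal T$, including the chain inclusions, and violates every axiom for which we chose a countermodel. Apply Lemma 16. ∎

**Proof of Corollary 18.** Realize each classical countermodel by a simplex in $\mathbb R^{\mu-1}$ and apply Theorem 6. As in [7], chain inclusions are preserved, for the following reason.

Let $r\circ s\sqsubseteq u$ be in $\mathcal T$. Suppose that $x\oplus y\in\eta(r)$ has weights $\alpha_{de}$ on edges, and that $y\oplus z\in\eta(s)$ has weights $\beta_{ef}$. Barycentric coordinates in a simplex are unique, so $\sum_d\alpha_{de}=\sum_f\beta_{ef}=:y_e$. The weights $\alpha_{de}\beta_{ef}/y_e$, for $y_e>0$, express $x\oplus z$ as a convex combination of vectors $v_d\oplus v_f$ with $(d,f)$ in $u$. Hence $x\oplus z\in\eta(u)$.

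Theorem 17 now gives the result. ∎

**Proof of Theorem 20.** Choose distinct unit vectors $u_S\in\mathbb R^m$, one for each layer $S$. Take $0<\varepsilon<1$ so small that the caps $\langle u_S,x\rangle\ge1-\varepsilon$ of the closed unit ball are disjoint. Let $K$ be the part of the ball where $\langle u_S,x\rangle\le1-\varepsilon$ for all $S$. The sets $F_S\subseteq K$ where equality holds are disjoint faces of dimension $m-1$, and none contains the origin.

Inside $F_S$, place an affine copy $(v_{S,d})_{d\in S}$ of a face realization of the layer $S$. Writing $\rho$ for the class of $r$, define
$$\theta(A)=\bigcup_S\operatorname{conv}\{v_{S,d}\mid d\in S\cap A^{\mathcal I}\},$$
$$\theta(r)=\bigcup_S\operatorname{conv}\{v_{S,d}\oplus v_{S\rho,e}\mid d\in S,\ (d,e)\in r^{\mathcal I}\}.$$
Repeat the proof of Theorem 6, using fact (b) in $S$ for conjunctions and in $S\rho$ for existential restrictions. For $C$ in normal form, this gives
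$$\theta(C)\cap F_S=\operatorname{conv}\{v_{S,d}\mid d\in S\cap C^{\mathcal I}\}.$$
Every singleton is a layer, so $\theta$ and $\mathcal I$ satisfy the same CIs in normal form.

The RIs of $\mathcal T$ hold in $\theta$, because their two roles have the same class. If $(d,e)\in r^{\mathcal I}\setminus s^{\mathcal I}$, then $v_{\{d\},d}\oplus v_{\{d\}\rho,e}$ lies in $\theta(r)\setminus\theta(s)$, by disjointness of the faces and (R1). Thus $\theta$ is a strongly TBox faithful model of $\mathcal T$. Lemma 16 turns it into a convex one, since $\mathcal T$ entails no CI $C\sqsubseteq\bot$ in normal form.

For an acyclic terminology, we define $\eta$ differently. Put $\eta(r)=\operatorname{conv}\theta(r)$, and treat the concept names in their order. For a definition $A\equiv C$, put $\eta(A)=\eta(C)$. For every other name, put
$$\eta(A)=\operatorname{conv}\theta(A)\ \cap\bigcap_{A\sqsubseteq C\in\mathcal T}\eta(C).$$
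All these regions are polytopes, and $\eta\models\mathcal T$ by construction.

Since $F_S$ is a face, passing to $\operatorname{conv}\theta(A)$ adds no point in $F_S$. Likewise, passing to $\operatorname{conv}\theta(r)$ adds no pair whose first component is in $F_S$. Using $\theta\models\mathcal T$, induction along the order of names shows that $\eta$ and $\theta$ agree on $\bigcup_SF_S$ for every concept in normal form. Every counterexample in $\theta$ therefore remains one in $\eta$. ∎

**Proof of Corollary 21.** Use $\mathcal I_{\mathcal T}$. Every layer is a singleton or consists of elements $c_{r,X}$. Under the first hypothesis, each $c_{r,X}$ belongs to at most $t$ names, so Lemma 12 bounds the face dimension of each layer by $2t$. Under the second, a simplex bounds it by $w-1$. Theorem 20 gives both upper bounds.

For optimality, take the terminology
$$G\sqsubseteq\exists r.B_i,\qquad B_i\sqsubseteq A_j\ \ (j\ne i),\qquad P_1\equiv A_1,\qquad P_j\equiv P_{j-1}\sqcap A_j\ \ (j\ge2),$$
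where $i,j$ range over $1,\dots,w$. Add three unconstrained names $E_1,E_2,E_3$ to the signature. The canonical model has width $w$. Let $\eta$ be a strongly TBox faithful convex model in $\mathbb R^m$.

Since $G\sqsubseteq\exists r.P_w$ is not entailed, some $x\in\eta(G)$ has no $r$-successor in $\eta(P_w)=\bigcap_j\eta(A_j)$. Let $Y$ be the convex set of its $r$-successors. The $w+1$ sets $Y,\eta(A_1),\dots,\eta(A_w)$ have no common point.

Any $w$ of them do have a common point. If $\eta(A_i)$ is omitted, use a successor of $x$ in $\eta(B_i)$. If $Y$ is omitted, use a counterexample to $P_w\sqsubseteq G$. By Helly's theorem, a finite family of convex sets in $\mathbb R^m$ has a common point whenever every subfamily of at most $m+1$ sets does. Hence $m\ge w$.

Finally, faithfulness gives points $x_1,x_2,x_3$ with $x_i\in\eta(E_j)$ exactly when $i\ne j$. If $m\le1$, some $x_i$ lies between the other two, and convexity puts it in $\eta(E_i)$. Hence $m\ge2$. ∎
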